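# The Size of the Optimal Control Law for Markov Processes with Incomplete State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Åström's theorem expresses the optimal control of a partially observed Markov chain as a function of the conditional distribution of the state. We strengthen it for finite control sets. With $n$ states, $k$ controls, $m$ outputs and $N$ stages, the optimal cost is a minimum of at most $(ekm)^{(n-1)N}$ linear functions, for arbitrary real data. The classical bound is doubly exponential in $N$. Models with time-dependent data need at least $(km)^{(n-1)(N-\lceil\log_2(n-1)\rceil-2)}$ such functions. We also show that a precomputed decision tree finds an exactly optimal control with $O(n^2N\log n\log km)$ linear tests.

## I. INTRODUCTION

A controller that cannot see the state must keep track of what the measurements reveal, and must turn that knowledge into a decision. Åström [1] proved that these tasks can be separated for a finite Markov chain. The conditional distribution $w$ of the state is updated as the outputs arrive. The control is a function $c(w,t)$, obtained beforehand from a functional equation. His theorem does not say how large a description of this function must be, or how long it takes to consult.

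Suppose that there are $n$ states, $k$ controls, $m$ outputs and $N$ stages. Smallwood and Sondik [3] showed that the optimal cost is the minimum of finitely many linear functions of $w$, now called α-vectors. Each strategy supplies one candidate, which gives the bound

$$k^{1+m+\cdots+m^{N-1}}. \tag{1.1}$$

This double exponential is the usual worst-case estimate for exact dynamic programming.

We show that it cannot occur for a fixed number of states. Let $R$ be the largest number of linear functions needed by any model of the given size, and put $p=\lceil\log_2(n-1)\rceil$. For $n,k,m\ge2$ and $N\ge p+2$ we prove

$$(km)^{(n-1)(N-p-2)}\ \le\ R\ \le\ (ekm)^{(n-1)N}. \tag{1.2}$$

For long horizons, the growth per stage and per dimension is thus determined to within the factor $e=2.718\ldots$. The upper bound needs no assumption of mixing, observability or rationality. The lower bound uses transitions and costs that depend on time, as the model of [1] allows. Both bounds also hold for the number of convex regions needed to describe an optimal control law.

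The difficulty is that one step of the functional equation adds several piecewise linear functions, and addition can multiply their numbers of pieces. We therefore follow a sum of $n-1$ cost functions through the recursion, in place of a single one. Helly's theorem reduces every longer sum to sums of this length, and the resulting recursive inequality is linear.

Section II fixes the model. Section III proves the upper bound and shows that the law can be evaluated with polynomially many operations in real time. Section IV draws some consequences, Section V proves the lower bounds, and Section VI gives examples. Earlier work is discussed in Section VII.

## II. STATEMENT OF THE PROBLEM

The hidden state $x_t$ lies in $\{1,\dots,n\}$. At each time $t=1,\dots,N$ a control $u\in\{0,\dots,k-1\}$ is chosen from the available observations, and the cost $g(u,x_t,t)$ is paid. The state then moves according to a stochastic matrix $P(u,t)$. If the new state is $i$, the output $j\in\{1,\dots,m\}$ is observed with probability $q_{ij}$. The expected total cost is to be minimized.

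We assume $n,k,m\ge2$ and write

$$d=n-1,\qquad K=km,\qquad B_h=(k-1)\frac{K^h-1}{K-1}.$$

Thus $B_0=0$ and $B_{h+1}=KB_h+k-1$.

Let $g(u,t)$ be the column vector of costs, and let $D_j=\operatorname{diag}(q_{1j},\dots,q_{nj})$. For nonnegative row vectors $z$ define $V_{N+1}=0$ and

$$V_t^u(z)=z\,g(u,t)+\sum_{j=1}^mV_{t+1}\big(zP(u,t)D_j\big),\qquad V_t(z)=\min_uV_t^u(z). \tag{2.1}$$

These functions are positively homogeneous, so (2.1) is equation (3.28) of [1] with the normalizations absorbed. Theorems 1–3 of [1] state that $V_t(w)$ is the least expected remaining cost when $x_t$ has conditional distribution $w$. They also state that a law $c(w,t)$ which always selects a minimizer in (2.1) is optimal. We call such a minimizer *optimal at $w$*.

Let $r_t$ be the least number of linear functions whose minimum is $V_t$. Let $\kappa_t$ be the least number of convex sets covering the probability simplex such that, on each set, one control is optimal throughout.

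**P.1** Determine how large $r_t$ and $\kappa_t$ can be.

A *linear test* returns the sign ($+$, $0$ or $-$) of a linear function of $w$. A *decision tree* applies such tests in succession, each selected by the earlier answers, and then names a control. The tree may depend on the model and on $t$.

**P.2** Determine how many tests a decision tree needs, in the worst case, to name a control optimal at $w$.

*Remark.* Section III uses only that the matrices $P(u,t)D_j$ are nonnegative. Its results remain true when the output probabilities depend on the control and on time.

## III. SOLUTION OF THE PROBLEM

### A. Minima and Sums

Let $\Omega\subset\mathbb R^d$ be convex with nonempty interior, and let $f$ be a minimum of finitely many affine functions on $\Omega$. A *piece* of $f$ is an affine function that agrees with $f$ on a nonempty open set. Its *cell* is the interior of the set of agreement. The cells are disjoint and convex, their union is dense, and $f$ is the minimum of its pieces. Write $r(f)$ for the number of pieces.

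Every piece of a minimum is a piece of one of its terms. Hence

$$r\big(\min_i f_i\big)\le\sum_i r(f_i). \tag{3.1}$$

For a sum $f_1+\cdots+f_J$, call a tuple of cells $(C_1,\dots,C_J)$, one for each summand, *compatible* if its intersection is nonempty. Then

$$r(f_1+\cdots+f_J)=\text{the number of compatible tuples}. \tag{3.2}$$

Indeed, each compatible tuple gives a piece $a_1+\cdots+a_J$, and by density every piece arises in this way. Suppose that another tuple gives the same sum $a_1'+\cdots+a_J'$. On the intersection of the first tuple we have $a_j'\ge f_j=a_j$ for every $j$. Equality of the sums then forces $a'_j=a_j$.

**LEMMA 1.** *If $J\ge d$, then*

$$r(f_1+\cdots+f_J)\le\sum_{S\subset\{1,\dots,J\},\ |S|=d}r\Big(\sum_{j\in S}f_j\Big). \tag{3.3}$$

**PROOF:** Choose one point in the intersection of each compatible tuple, and let $Z$ be the finite set of chosen points. For a cell $C$ of any summand, let $\widehat C$ be the convex hull of $Z\cap C$. This is a compact subset of $C$.

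Fix a compatible tuple. The compact set $\widehat C_1\cap\cdots\cap\widehat C_J$ is nonempty, so it has a lexicographically least point $v$. The set $L$ of points of $\mathbb R^d$ that are lexicographically smaller than $v$ is convex.

The convex sets $L,\widehat C_1,\dots,\widehat C_J$ have no common point. By Helly's theorem, some subfamily with at most $d+1$ members has no common point. This subfamily contains $L$, because all the other sets contain $v$. Hence there is a set $S$ of $d$ indices such that $v$ is the lexicographically least point of $\bigcap_{j\in S}\widehat C_j$.

Assign to the tuple one such $S$, together with the subtuple $(C_j)_{j\in S}$. These data determine $v$. The point $v$ determines the whole tuple, because the cells of each summand are disjoint. The assignment is therefore injective, and (3.2) gives (3.3). Q.E.D.

### B. A Recursive Inequality for Sums of Cost Functions

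Let $\mathcal T_0$ be the class of affine functions on $\Omega$. Let $\mathcal T_{h+1}$ consist of all functions

$$\min_{0\le u<k}\Big(a_u+\sum_{j=1}^m f_{uj}\Big),\qquad a_u\text{ affine},\quad f_{uj}\in\mathcal T_h .$$

Backward induction in (2.1) shows that $V_t\circ\phi\in\mathcal T_{N-t+1}$ for every affine map $\phi$ from $\Omega$ into the nonnegative orthant. In particular this holds when $\phi$ parametrizes the simplex.

Define

$$\rho_h=\sup\{r(f_1+\cdots+f_d):\ f_1,\dots,f_d\in\mathcal T_h\}.$$

A sum of $d$ members of $\mathcal T_{h+1}$ can be rewritten as

$$\sum_{i=1}^d\min_u\Big(a_{iu}+\sum_{j=1}^mf_{iuj}\Big)
=\min_{u_1,\dots,u_d}\Big(\sum_{i=1}^da_{iu_i}+\sum_{i=1}^d\sum_{j=1}^mf_{iu_ij}\Big). \tag{3.4}$$

The minimum on the right has $k^d$ terms. Apart from an affine function, each term is a sum of $dm$ members of $\mathcal T_h$. By Lemma 1 it has at most $\binom{dm}{d}\rho_h$ pieces, and when $h=0$ it has one piece. Now (3.1) gives

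$$\rho_1\le k^d,\qquad \rho_{h+1}\le k^d\binom{dm}{d}\rho_h . \tag{3.5}$$

For a single $f\in\mathcal T_h$ we have $r(f)=r(f+\cdots+f)\le\rho_h$.

When $d=1$ one can count breakpoints directly. If every member of $\mathcal T_h$ has at most $B_h$ breakpoints, a sum of $m$ members has at most $mB_h+1$ pieces. A member of $\mathcal T_{h+1}$ then has at most $k(mB_h+1)=B_{h+1}+1$ pieces.

It remains to pass from the cost to the law. Each piece $a$ of $V_t$ is a piece of some $V_t^u$. Wherever $V_t=a$ we have $V_t^u\le a=V_t$, so $u$ is optimal there. Order the pieces, and assign each $w$ to the first piece attaining the minimum. This partitions the simplex into $r_t$ convex sets, each with its own optimal control.

### C. Results

Since $\binom{dm}{d}\le(em)^d$, we have proved the following.

**THEOREM 1.** *For every model of Section II and every $t$, with $h=N-t+1$,*

$$\kappa_t\le r_t\le k^{dh}\binom{dm}{d}^{h-1}\le(ekm)^{(n-1)h}. \tag{3.6}$$

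*There is an optimal law such that $c(\cdot,t)$ is constant on each set of a partition of the simplex into $r_t$ convex sets. If $n=2$, then $r_t\le B_h+1$.*

For P.2 we need a way of settling many comparisons with few tests. The next lemma is a known tool from the theory of point location (see Section VII). We include a proof of the weighted form used here.

**LEMMA 2.** *Let finitely many column vectors $a_i\in\mathbb R^n$ carry positive weights. With $O(n\log n)$ linear tests on $w$, one can determine the signs of $wa_i$ for a set of indices carrying at least the fraction $1/(2n)$ of the total weight. The set may depend on $w$.*

**PROOF:** Zero vectors have known signs and may be discarded. Among the nonzero subspaces that maximize the ratio of weight to dimension, choose one, $E$, of least dimension $\nu$. It carries at least the fraction $\nu/n$ of the weight. Keep only the vectors in $E$, normalize their weights $\mu_i$ to have sum 1, and identify $E$ with $\mathbb R^\nu$. Every proper nonzero subspace $F$ of $E$ then satisfies

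$$\mu(F)<\dim F/\nu. \tag{3.7}$$

We claim that $\Phi(G)=\sum_i\mu_i\log|Ga_i|$ attains its minimum over matrices with $\det G=1$. Consider a sequence of such matrices whose norms tend to infinity, with singular values $s_1\le\cdots\le s_\nu$. Along a subsequence, the right singular vectors converge to an orthonormal basis. Let $F_j$ be the span of its first $j$ vectors, and let $F_0=\{0\}$. If $a_i\in F_j\setminus F_{j-1}$, then $|Ga_i|/s_j$ is eventually bounded away from zero. Summation by parts, with $\sum_j\log s_j=0$, gives

$$\Phi(G)\ge\sum_{j<\nu}\Big(\frac j\nu-\mu(F_j)\Big)\log\frac{s_{j+1}}{s_j}-O(1).$$

By (3.7) this tends to infinity. The sublevel sets of $\Phi$ are therefore compact, which proves the claim.

Let $G$ be a minimizer and put $v_i=Ga_i/|Ga_i|$. For symmetric $X$ of trace zero, differentiating $\Phi(e^{sX}G)$ at $s=0$ gives $\sum_i\mu_iv_i^{\mathsf T}Xv_i=0$. Hence

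$$\sum_i\mu_iv_iv_i^{\mathsf T}=I/\nu. \tag{3.8}$$

There is a vector $y\in\mathbb R^\nu$, depending linearly on $w$, such that $wa_i$ has the sign of $\langle y,v_i\rangle$ for every $i$. Test the signs of the coordinates of $y$. If $y=0$, all the required signs are known.

Otherwise use $\nu-1$ tests to find a coordinate $y_l$ of largest absolute value, and put $y'=y/|y_l|$. Bisection locates every coordinate of $y'$ to within $1/(4\nu)$, using $O(\nu\log2\nu)$ linear tests in all. We obtain a known vector $\tilde y$ with

$$|\tilde y-y'|\le\eta:=1/(4\sqrt\nu).$$

The sign of $wa_i$ is now known whenever $|\langle\tilde y,v_i\rangle|>\eta$.

By (3.8), the numbers $\langle y',v_i\rangle^2/|y'|^2\in[0,1]$ have weighted mean $1/\nu$. They are therefore at least $1/(2\nu)$ on a set of $\mu$-weight at least $1/(2\nu)$. Since $|y'|\ge1$, on this set

$$|\langle y',v_i\rangle|\ge1/\sqrt{2\nu}>2\eta,$$

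so its signs are known. Its share of the original weight is at least $(\nu/n)/(2\nu)=1/(2n)$. Q.E.D.

**THEOREM 2.** *For every model of Section II and every $t$, with $h=N-t+1$, there is a decision tree that names a control optimal at $w$, for every $w$, after at most*

$$C\,n^2\,h\,\log n\,\log(km) \tag{3.9}$$

*linear tests. Here $C$ is an absolute constant. The tree also supplies a linear function whose value at $w$ is $V_t(w)$.*

**PROOF:** Expand (2.1) through all $h$ remaining stages, and replace each minimum by a balanced tournament of $k-1$ binary comparisons. There are $B_h<K^h$ comparisons. They form a rooted tree, in which the parent of a comparison is the first comparison that uses its result. The depth of this tree is at most $h\lceil\log_2k\rceil$.

Call an unresolved comparison *ready* if all its descendants have been resolved. Its two inputs are then known linear functions of $w$, so it asks for the sign of a known linear function. Ties are broken by a fixed rule.

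Give a comparison at distance $s$ from the root the weight $2^s$, and let $W$ be the total weight of the ready comparisons. Initially $W\le K^h(2k)^h\le K^{2h}$.

In each round, apply Lemma 2 to the ready comparisons. This resolves weight at least $W/(2n)$. Every newly ready comparison is the parent of one just resolved, and has half its weight. Thus a round multiplies $W$ by at most $1-1/(4n)$.

As long as the root is unresolved we have $W\ge1$. There are therefore at most $1+8nh\ln K$ rounds, each with $O(n\log n)$ tests. At the end, the top tournament gives an optimal control and its cost. Every test is determined by the model and the earlier answers, so the procedure is a decision tree. Q.E.D.

## IV. DISCUSSION OF THE RESULTS

**Computation in real time.** A linear test costs $O(n)$ arithmetic operations. Once the trees are stored, both the updating of $w$ and the choice of an exactly optimal control take a number of operations polynomial in $n$, $N$ and $\log km$. The stored trees may be exponentially large, so this does not conflict with the PSPACE-hardness proved in [4].

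**Computation in advance.** The incremental pruning method [5] forms each sum in (2.1) one term at a time, and removes redundant linear functions by linear programming. Put $R_*=(ekm)^{dN}$. Each partial sum belongs to a class $\mathcal T_h$ with $h\le N$, as one sees by padding with zeros and taking all $k$ options equal. Every pruned list therefore has at most $R_*$ members, and every unpruned list at most $R_*^2$.

A linear program with $O(n)$ variables and $H$ constraints can be solved in $n^{O(n)}H$ arithmetic operations [6]. So (2.1) can be solved on the whole simplex in $n^{O(n)}NkmR_*^4$ operations. For fixed $n$ this is polynomial in $(km)^N$, the size of the tree of histories from a single initial distribution.

**Continuous controls.** Suppose that the controls form a polytope with $k$ vertices, that $P(u,t)$ is affine in $u$, and that $g$ is concave in $u$. Since $V_{t+1}$ is concave, $V_t^u(w)$ is concave in $u$ and is minimized at a vertex. Theorems 1 and 2 then apply unchanged. For a general compact control set no finite bound exists. With one stage, $u\in[0,1]$ and state costs $u^2$ and $(1-u)^2$, we get $V_1(w)=w_1w_2$.

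**Few parameters and many states.** The proof of Theorem 1 uses only the dimension of $\Omega$. If the initial distribution ranges over a convex set of dimension $s\ge1$, then $(ekm)^{sN}$ linear functions suffice there, whatever $n$ is. The same bound holds when the initial distribution is fixed and the cost is a variable convex combination of $s+1$ given costs. In that case the optimal cost, as a function of the weights, belongs to $\mathcal T_N$.

## V. LOWER BOUNDS

### A. Weak Measurements

Near the uniform distribution, a weak measurement acts on $w$ almost as a translation. This lets us work with a simpler recursion on $\mathbb R^d$.

Fix $b_1,\dots,b_m\in\mathbb R^d$ with sum zero. For each $t$ and $u$, choose an affine function $\ell_{t,u}$ and a map

$$T_{t,u}x=\theta\Pi x+a,$$

where $0<\theta<1$, $\Pi$ permutes the coordinates, and $a\in\mathbb R^d$. All three may depend on $t$ and $u$. Put $W_{N+1}=0$ and

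$$F_{t+1}(x)=\frac1m\sum_{j=1}^mW_{t+1}(x+b_j),\qquad W_t^u=\ell_{t,u}+F_{t+1}\circ T_{t,u},\qquad W_t=\min_uW_t^u. \tag{5.1}$$

Let $w^\circ$ be the uniform distribution, and write $\hat x=(x_1,\dots,x_d,-\sum_ix_i)$.

**LEMMA 3.** *There are models of Section II, indexed by small $\delta>0$ and having positive transition and output probabilities, such that*

$$\delta^{-1}V_t^u(w^\circ+\delta\hat x)\to W_t^u(x)\qquad(\delta\to0)$$

*for all $t$ and $u$, uniformly on bounded sets.*

**PROOF:** Let $\widehat\Pi$ be the permutation of the first $d$ states corresponding to $\Pi$. Define the data by

$$wP(u,t)=\theta w\widehat\Pi+(1-\theta)w^\circ+\delta\hat a\quad\text{for $w$ in the simplex},$$

$$q_{ij}=\frac{1+n\delta(\hat b_j)_i}{m},\qquad (w^\circ+\delta\hat x)\,g(u,t)=\delta\,\ell_{t,u}(x).$$

For small $\delta$ the matrices are positive and stochastic. Direct multiplication gives

$$(w^\circ+\delta\hat x)P(u,t)D_j=\frac1m\Big(w^\circ+\delta\big(\widehat{T_{t,u}x}+\hat b_j\big)+O(\delta^2)\Big),$$

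uniformly on bounded sets. The assertion follows from (2.1) by backward induction, using the homogeneity of $V_{t+1}$ and the continuity of $W_{t+1}$. Q.E.D.

In particular, strict inequalities between the functions $W_1^u$ on a compact set carry over to an actual model.

### B. One Coordinate

For an integer $B\ge0$ define

$$\psi_B(\xi)=\min_{a\in\{0,\dots,B\}}(a^2-2a\xi)=-2\sum_{i=1}^B\big(\xi-i+\tfrac12\big)^+ .$$

Put $\beta_j=(j-\frac{m+1}2)/m$. We have the identities

$$\frac1m\sum_{j=1}^m\psi_B(\xi+\beta_j)=m^{-2}\psi_{mB}(m\xi), \tag{5.2}$$

$$\min_{0\le u<k}\Big[u^2-2u\xi+k^2\psi_B\Big(\frac{\xi-u}k\Big)\Big]=\psi_{kB+k-1}(\xi). \tag{5.3}$$

For (5.2), use the second formula for $\psi_B$ and note that $mi-j+1$ runs once through $1,\dots,mB$. For (5.3), use the first formula. The term indexed by $u$ and $a$ is then $(ka+u)^2-2(ka+u)\xi$.

Let the first coordinate of $b_j$ be $\beta_j$, and let $e_i$ denote the unit vectors. Suppose that $W_{t+1}(x)=\psi_B(x_1)$. Multiply all costs after time $t$ by $K^2$, and take

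$$T_{t,u}x=(x-ue_1)/K,\qquad \ell_{t,u}(x)=u^2-2ux_1. \tag{5.4}$$

Then (5.2) and (5.3) give $W_t(x)=\psi_{KB+k-1}(x_1)$. Starting from $\psi_0=0$, we obtain $\psi_{B_h}(x_1)$ after $h$ stages. At an integer $x_1\in[0,B_h]$, the only optimal control in the earliest of these stages is $x_1\bmod k$.

For $d=1$ take $h=N$. Consecutive integers have different, uniquely optimal controls. An interval on which one control is optimal can therefore contain at most one of the points $0,\dots,B_N$. By Lemma 3 there is a model with

$$\kappa_1\ge B_N+1. \tag{5.5}$$

### C. All Coordinates

Now let $d\ge2$, $p=\lceil\log_2d\rceil$ and $h=N-p-1\ge1$. We use the first outputs to select at random the coordinate on which the preceding construction acts. Put

$$A=mB_h,\qquad \gamma=m^{-p}/4.$$

Choose $0<\theta\le\frac12$ with $4Am\theta<\gamma$, and put $M=2A\theta^{-p}$. Take

$$b_1=\beta_1e_1-(m-1)Me_2,\qquad b_j=\beta_je_1+Me_2\quad(j\ge2).$$

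These vectors sum to zero.

*The last $h$ stages.* Use the construction of Section V.B, whose cost functions depend only on the first coordinate. By (5.2),

$$F_{p+2}(x)=m^{-2}\psi_A(mx_1).$$

*The stages $t=p+1,\dots,2$.* Let $\Pi_t$ shift the coordinates cyclically by $2^{t-2}$ places. Take

$$T_{t,0}x=\theta\Pi_t\big(x+(m-1)Me_2\big),\qquad \ell_{t,0}=0,$$

$$T_{t,u}x=\theta(x-Me_2),\qquad \ell_{t,u}(x)=-C_tx_2\qquad(u\ge1).$$

Consider $x$ in the cube $\Gamma=[-M/2,M/2]^d$. The second coordinate of $x+b_j$ is at most $-M/2$ when $j=1$, and at least $M/2$ otherwise. Since $F_{t+1}$ is bounded on compact sets, we can choose $C_t$ so large that control 0 is optimal at $x+b_1$ and the other controls are optimal at $x+b_j$ for $j\ge2$. On $\Gamma$ we then have, up to an affine function,

$$F_t(x)=\frac1mF_{t+1}\big(\theta\Pi_t(x+\beta_1e_1)\big)+\frac1m\sum_{j=2}^mF_{t+1}\big(\theta(x+\beta_je_1)\big). \tag{5.6}$$

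The arguments on the right again lie in $\Gamma$, so (5.6) can be iterated. Up to an affine function, $m^2F_2$ is an average of $m^p$ terms of the form

$$\psi_A\big(m(\theta^px_i+\varepsilon)\big),\qquad |\varepsilon|\le\tfrac12(\theta+\theta^2+\cdots)\le\theta.$$

Every index $i$ occurs, because the subset sums of $1,2,\dots,2^{p-1}$ cover all residues modulo $d$. The function $\psi_A$ has Lipschitz constant $2A$. Hence on $\Gamma$,

$$m^2F_2(x)=\text{an affine function}+\sum_{i=1}^d\pi_i\,\psi_A(m\theta^px_i)+\text{error}, \tag{5.7}$$

where $\pi_i\ge m^{-p}$, $\sum_i\pi_i=1$, and the error is at most $2Am\theta$ in absolute value.

*The first stage.* Multiply all later costs by $m^2$. Put $\xi=m\theta^{p+1}x$, and take

$$T_{1,0}x=\theta x,\qquad T_{1,u}x=\theta x-\frac{(1,\dots,1)}{2m\theta^p}\quad(u\ge1).$$

For $\xi\in[0,A]^d$ these points lie in $\Gamma$. The arguments of $\psi_A$ in (5.7) become $\xi_i$ and $\xi_i-\frac12$, respectively.

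Let $\sigma_i$ be the distance from $\xi_i$ to the nearest integer. Then

$$\psi_A(\xi_i)=\sigma_i^2-\xi_i^2,\qquad \psi_A(\xi_i-\tfrac12)=(\tfrac12-\sigma_i)^2-(\xi_i-\tfrac12)^2 .$$

We can therefore choose the affine costs $\ell_{1,u}$ so that, for $\xi\in[0,A]^d$ and with errors at most $2Am\theta$,

$$W_1^0=\sum_i\pi_i(\sigma_i^2-\xi_i^2)+\tfrac14-\gamma,\qquad W_1^u=\sum_i\pi_i\big((\tfrac12-\sigma_i)^2-\xi_i^2\big)\quad(u\ge1).$$

Subtracting, we get

$$\Big|W_1^0-W_1^u-\Big(\sum_i\pi_i\sigma_i-\gamma\Big)\Big|\le4Am\theta<\gamma. \tag{5.8}$$

At the $(A+1)^d$ integer points of $[0,A]^d$ all $\sigma_i$ vanish, so control 0 is the only optimal control. At a point with a half-integer coordinate we have $\sum_i\pi_i\sigma_i\ge2\gamma$, so control 0 is not optimal. By Lemma 3, both statements hold at the corresponding distributions of an actual model.

The segment between two distinct integer points contains a point with a half-integer coordinate. A convex set on which one control is optimal can therefore contain at most one of the integer points. Hence $\kappa_1\ge(A+1)^d$.

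Finally, the distributions that reach a given leaf of a decision tree form a convex set, and a tree of depth $s$ has at most $3^s$ leaves. Together with (5.5) and Theorem 1, this proves the following.

**THEOREM 3.** *Let $k,m\ge2$. There are models of Section II, with positive transition and output probabilities and with data depending on time, such that:*

1. *for $n=2$ and any $N\ge1$, we have $r_1=\kappa_1=B_N+1$;*
2. *for $n\ge3$, $p=\lceil\log_2(n-1)\rceil$ and any $N\ge p+2$,*

$$r_1\ge\kappa_1\ge(mB_{N-p-1}+1)^{n-1}\ge(km)^{(n-1)(N-p-2)}.$$

*Every decision tree for the first optimal control needs at least $\log_3\kappa_1$ tests in the worst case.*

Theorems 1 and 3 give (1.2). For $N\ge2p+4$ they show that $\log R$ has order $nN\log km$, with absolute constants. In the same range, Theorem 2 is optimal to within a factor $O(n\log n)$. In particular it has the optimal order for every fixed $n$.

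## VI. EXAMPLES

*Example 1.* Take three states, two controls, two outputs and twenty stages. The bound (1.1) is $2^{1048575}$, a number with more than 300,000 digits. Theorems 1 and 3 give

$$2\cdot10^{21}<\Big(\frac{2\cdot4^{18}+1}{3}\Big)^2\le R\le4\cdot24^{19}<7\cdot10^{26}.$$

*Example 2.* The order $nN\log km$ for $\log r_1$ is also reached with data that do not depend on time.

Start from the two-state model of Section V.B with horizon $h$. Its transitions do not depend on time, and its costs have the form $K^{2(t-1)}g(u,x)$. Add a hidden bit $s_t$, initially zero, which affects neither $x_t$ nor the outputs. At each stage the bit is kept with probability $K^{-2}$. Otherwise it is redrawn with mean $\frac12+\varepsilon g(u,x_t)$, where $\varepsilon>0$ is small. Then

$$E\,s_{h+1}=\text{constant}+\varepsilon(1-K^{-2})\sum_{t=1}^hK^{-2(h-t)}E\,g(u(t),x_t).$$

Up to a constant, this is a positive multiple of the original cost. It is also the expected total of the running cost $E[s_{t+1}\mid s_t,x_t,u]-s_t$, which does not depend on time. We thus have an equivalent four-state model with constant data.

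Next add states $(\omega,x)$, where $\omega$ is a binary word of length $1,\dots,l$, or a word of length $l+1$ beginning with 0. Such a state has no cost, and its output reveals the first letter of $\omega$. Under every control the first letter is deleted and $x$ is kept. When the word is exhausted, the four-state model starts at $(x,0)$. There are $6\cdot2^l$ states in all.

Take $N=h+l+1$, and restrict the initial distribution to the $2^l$ longest words. The outputs identify the word before any relevant decision is made. On this face of the simplex, $V_1$ is therefore a sum of $2^l$ homogeneous functions in disjoint pairs of variables. Up to a positive factor and a linear term, each is $\sum_jV(zD_j)$, where $V$ and $D_j$ belong to the two-state model. The $D_j$ have positive diagonals, so by (3.2) each has at least $B_h+1$ pieces. Hence

$$r_1\ge(B_{N-l-1}+1)^{2^l}.$$

For $n\ge12$, choose the largest $l$ with $6\cdot2^l\le n$, and add unused states. Then $2^l>n/12$. For $N\ge2\log_2n+4$, it follows that $\log r_1$ is at least an absolute constant times $nN\log km$.

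## VII. NOTES

The functional equation and the separation of estimation from control are due to Åström [1], who proved concavity of the optimal cost in [2]. Piecewise linearity and the count (1.1) come from Smallwood and Sondik [3]. Zhang [7] studied the recursion in terms of Minkowski sums and convex hulls. Iterating a one-step bound for Minkowski sums still gives a double exponential when $n\ge3$.

Two other routes give singly exponential estimates. For rational data one can count the possible coefficient vectors, but the result depends on the bit length of the data. One can also count regions layer by layer, as is done for maxout networks [8]. Applied to the expanded recursion, this gives $\exp O(nN^2\log km)$. Theorem 1 is independent of the data and has an exponent linear in $N$.

Lemma 1 is a version, for convex subdivisions, of Weibel's reduction of a Minkowski sum of many polytopes to its small subsums [9]. The use of a lexicographic minimum is familiar from the proof of the fractional Helly theorem [10, Section 8.1]. The new step is to combine this reduction with (3.4), so that the recursion closes on sums of $n-1$ functions. The upper bound for two states is elementary, and no novelty is claimed for it.

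Point location with polynomially many linear tests is due to Meiser [11]. The normalization (3.8) is that of Barthe [12] and Forster [13]. Its use for point location, as in Lemma 2, comes from [14, 15]. The weights in the proof of Theorem 2 follow Cole's method for parametric search [16]. The repeated refinement of a parabola in Section V.B is related to a construction of Yarotsky [17].

With these qualifications, I know of no earlier statement of Theorems 1–3. Two gaps remain: the factor $e$ in the base of (1.2) when $n\ge3$, and the factor $n\log n$ between the bounds for P.2.
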